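# A Short Convergence Proof for the Generalized Two-Step Modulus-Based Matrix Splitting Iteration Method for Implicit Complementarity Problems of $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Jia and Wang for implicit complementarity problems with an $H_+$-matrix. We keep their assumptions on the splittings and parameter matrices, and weaken their bound on the componentwise Lipschitz constant to $l<1$. Existence and uniqueness of the solution are proved as well. As in the original proof, the number of inner steps must be large enough and the denominator in their bound must be positive. One misprinted sign in the method is corrected. Examples show that the theorem is false without any one of these three provisos.

*2010 Mathematics Subject Classification.* 65F10, 90C33.

*Keywords.* Implicit complementarity problem; modulus-based method; $H_+$-matrix; convergence.

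## 1. Introduction

Complementarity problems occur in linear, nonlinear and implicit forms. The implicit form goes back to work on impulse control [1]. Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for $u\in\mathbb R^n$ with

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0.\tag{1}$$

For $m=0$ this is the linear complementarity problem [2], for which Bai [3] introduced the modulus-based matrix splitting method. Zhang [4] gave a two-step version, and Li [5] a version with two diagonal parameter matrices.

For general $m$, the classical iteration freezes $m$ at the current iterate and solves the resulting linear complementarity problem; see Pang [6]. Hong and Li [7] used a modulus-based method as the inner solver, and Wang, Cao and Shi [8] completed their analysis. Two-step versions appeared in [9, 10]. Jia and Wang [11] then proposed the generalized two-step (GTMMS) method, and their main result [11, Theorem 4.1] is its convergence for $H_+$-matrices. The papers [12–15] treat different iterations, without an inner loop. We know of no proof of the theorem other than the one in [11].

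That proof assumes that a solution exists and compares every inner iterate with it. The error in $m$ therefore enters at each inner step and has to be summed in a matrix geometric series. The proof also needs comparison results for $H$-matrices and a spectral radius estimate taken over from [5].

In this paper we compare the inner iterates with the solution of the *frozen* problem instead. The terms in $m$ then cancel, and only Banach's fixed point theorem and the triangle inequality are needed. Under the assumptions of [11] on the splittings and parameter matrices, we obtain unique solvability whenever $l<1$, and linear convergence when enough inner steps are taken. The bound on $l$ in [11] implies $l<1$.

The statement in [11] has to be read with three provisos:

- The sign of $Am(u^{(k)})$ in the method must be minus, as in the fixed-point equation [11, (2)].
- The number of inner steps must be sufficiently large. This is the condition "$j\ge N$" in the proof in [11].
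- The denominator in the bound on $l$ must be positive, as the geometric series in that proof requires.

The separate ingredients of our proof are known. Lemma 2.1 combines the contractivity of the projected Jacobi map (see [2]) with the nonexpansive dependence of a solution on its obstacle, which is familiar from the maximum-norm theory of obstacle problems (for that theory see, e.g., [16]). Lemma 2.2 is a form of Hu's estimate [17]. The row-sum computation in Section 4 is of the kind used in [3, 5], and treating an inner loop as a perturbed exact solve is usual for two-stage methods [18]. Our contribution is the way they are combined. Every ingredient is proved below.

Sec. 2 contains the notation and two lemmas, and Sec. 3 states the method. The convergence theorems are proved in Sec. 4. The examples in Sec. 5 show that the provisos are necessary.

## 2. Preliminaries

Inequalities, $|\cdot|$, $\max$ and $\min$ act entrywise, and $e=(1,\dots,1)^T$. We write $A=D-B$, where $D$ is the diagonal part of $A$. The following terms are standard.

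- The comparison matrix of $A$ is $\langle A\rangle=|D|-|B|$.
- $A$ is strictly diagonally dominant (s.d.d.) if $\langle A\rangle e>0$.
- $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle^{-1}$ exists and is nonnegative.
- A splitting $A=E-F$ is $H$-compatible if $\langle A\rangle=\langle E\rangle-|F|$.

**Lemma 2.1.** *Let $A$ be s.d.d. with positive diagonal, and let $m$ be a contraction in $\|\cdot\|_\infty$. Then (1) has a unique solution $u^*$. For each $c\in\mathbb R^n$, problem (1) with the constant $c$ in place of $m(u)$ has a unique solution $u_c$, and*

$$\|u_c-u^*\|_\infty\le\|c-m(u^*)\|_\infty .$$

*Proof.* The map $\Phi(u)=D^{-1}(Bu-q)$ has Lipschitz constant $\sigma=\|D^{-1}B\|_\infty<1$. Problem (1) says that $\min(u-m(u),D^{-1}(Au+q))=0$, that is,

$$u=\max(m(u),\Phi(u)).$$

Since $|\max(a,b)-\max(a',b')|\le\max(|a-a'|,|b-b'|)$, the right-hand side is a contraction. Banach's theorem gives $u^*$, and likewise $u_c$. The same inequality gives

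$$\|u_c-u^*\|_\infty\le\max\big(\|c-m(u^*)\|_\infty,\ \sigma\|u_c-u^*\|_\infty\big),$$

and the claim follows because $\sigma<1$. □

**Lemma 2.2.** *Let $M$ be s.d.d., $R\ge0$ and $Re\le\theta\langle M\rangle e$. Then $|My|\le R|z|$ implies $\|y\|_\infty\le\theta\|z\|_\infty$. In particular, $M$ is nonsingular.*

*Proof.* Choose $i$ with $|y_i|=\|y\|_\infty$. Then

$$(\langle M\rangle e)_i\|y\|_\infty\le|(My)_i|\le(Re)_i\|z\|_\infty\le\theta(\langle M\rangle e)_i\|z\|_\infty .$$

Divide by $(\langle M\rangle e)_i>0$. For nonsingularity, take $z=0$. □

## 3. The generalized two-step modulus-based iteration

Let $\Omega_1,\Omega_2$ be positive diagonal matrices, and let $A\Omega_1=E_1-F_1=E_2-F_2$ be two splittings. We omit the stopping test, since the theorems concern the infinite sequence of iterates.

**Method 3.1.** [11] (The GTMMS iteration method) Choose $u^{(0)}\in\mathbb R^n$ and positive integers $J_0,J_1,\dots$. For $k=0,1,\dots$, do the following.

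**Step 1.** Put $c=m(u^{(k)})$ and

$$x^{(k,0)}=\tfrac12\big(\Omega_1^{-1}(u^{(k)}-c)-\Omega_2^{-1}(Au^{(k)}+q)\big).\tag{2}$$

**Step 2.** For $j=0,\dots,J_k-1$, obtain $x^{(k,j+1)}$ from $x^{(k,j)}$ by two half-steps $x\mapsto x'$, first with $s=1$ and then with $s=2$, where

$$(\Omega_2+E_s)x'=F_sx+(\Omega_2-A\Omega_1)|x|-Ac-q.\tag{3}$$

**Step 3.** Put

$$u^{(k+1)}=\Omega_1\big(|x^{(k,J_k)}|+x^{(k,J_k)}\big)+c.\tag{4}$$

**Remark 3.2.** In [11, (8)] the term $-Ac$ is printed as $+Ac$; see Example 5.1.

**Remark 3.3.** Write $A\Omega_1=\hat D-\hat L-\hat U=\hat D-\hat B$, with $\hat D$ diagonal and $\hat L$, $\hat U$ strictly lower and upper triangular. The accelerated overrelaxation (GTMAOR) method of [11] is the case

$$E_1=\tfrac1\alpha(\hat D-\beta\hat L),\qquad E_2=\tfrac1\alpha(\hat D-\beta\hat U),\qquad F_s=E_s-A\Omega_1 .$$

## 4. Convergence theorems

Throughout this section we assume, as in [11], that for a constant $l\ge0$,

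$$|m(a)-m(b)|\le l\,|a-b|\qquad\text{for all }a,b\in\mathbb R^n.\tag{5}$$

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix, and let both splittings of $A\Omega_1$ be $H$-compatible. Suppose that for some positive diagonal matrix $T$, the matrix $\langle A\Omega_1\rangle T$ is s.d.d. and*

$$\Omega_2e>D\Omega_1e-T^{-1}\langle A\Omega_1\rangle Te.\tag{6}$$

*If $l<1$, then (1) has a unique solution $u^*$. Moreover, there is an integer $N$, independent of $q$ and $u^{(0)}$, such that Method 3.1 converges linearly to $u^*$ from every $u^{(0)}\in\mathbb R^n$ whenever all $J_k\ge N$.*

*Proof.* (i) *Scaling.* Put $V=\Omega_1T$ and substitute $u=V\tilde u$, $x=T\tilde x$. Then (1)–(4) keep their form, with

$$A,\ m,\ \Omega_1,\ \Omega_2,\ E_s,\ F_s\quad\text{replaced by}\quad AV,\ V^{-1}m(V\,\cdot),\ I,\ \Omega_2T,\ E_sT,\ F_sT .$$

The splittings remain $H$-compatible, and (5) holds with the same $l$. Multiplying (6) by $T$ gives (6) for the new data with $T=I$. So we may assume $\Omega_1=T=I$ and write $\Omega=\Omega_2$. The assumptions on $T$ now read

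$$De>|B|e,\qquad \Omega e>|B|e .$$

Lemma 2.1 gives the unique solution $u^*$.

(ii) *Row sums.* Put $R_s=|F_s|+|\Omega-A|$. By $H$-compatibility, $|(E_s)_{ii}|>|(F_s)_{ii}|$, so $(E_s)_{ii}$ has the sign of $(E_s-F_s)_{ii}=a_{ii}>0$. Hence $\langle\Omega+E_s\rangle=\Omega+\langle E_s\rangle$, and

$$\langle\Omega+E_s\rangle-R_s=\Omega+D-|\Omega-D|-2|B|=2\big(\min(\Omega,D)-|B|\big).$$

This matrix has positive row sums. Thus $\Omega+E_s$ is s.d.d., and for some $\theta\in(0,1)$,

$$R_se\le\theta\,\langle\Omega+E_s\rangle e,\qquad s=1,2.\tag{7}$$

(iii) *One outer step.* Fix $k$, let $c=m(u^{(k)})$, and take $u_c$ from Lemma 2.1. Put

$$x_c=\tfrac12\big(u_c-c-\Omega^{-1}(Au_c+q)\big).$$

The vectors $u_c-c$ and $\Omega^{-1}(Au_c+q)$ are nonnegative and complementary, so they equal $|x_c|+x_c$ and $|x_c|-x_c$, respectively. Therefore

$$\Omega(|x_c|-x_c)=A(|x_c|+x_c+c)+q,$$

which is (3) with $x=x'=x_c$, for either $s$. Subtracting this equation from (3) gives

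$$|(\Omega+E_s)(x'-x_c)|\le R_s|x-x_c| .$$

By (7) and Lemma 2.2, each half-step is well defined and satisfies $\|x'-x_c\|_\infty\le\theta\|x-x_c\|_\infty$.

By (2), $x^{(k,0)}-x_c=\frac12(I-\Omega^{-1}A)(u^{(k)}-u_c)$. With $\kappa=\|I-\Omega^{-1}A\|_\infty$, formula (4) therefore gives

$$\|u^{(k+1)}-u_c\|_\infty\le2\|x^{(k,J_k)}-x_c\|_\infty\le\kappa\theta^{2J_k}\|u^{(k)}-u_c\|_\infty .$$

Lemma 2.1 and (5) give $\|u_c-u^*\|_\infty\le l\|u^{(k)}-u^*\|_\infty$. Two uses of the triangle inequality now yield

$$\|u^{(k+1)}-u^*\|_\infty\le\big(l+(1+l)\kappa\theta^{2J_k}\big)\|u^{(k)}-u^*\|_\infty .$$

Any $N$ with $\kappa\theta^{2N}<(1-l)/(1+l)$ has the required property. □

We now recover the theorem of Jia and Wang. Their condition on $\Omega_1,\Omega_2$ is exactly (6), because $\langle E_s\rangle-|F_s|=\langle A\Omega_1\rangle$ for both $s$. Their bound on $l$ involves the matrices

$$\zeta_{2s-1}=(\Omega_2+\langle E_s\rangle)^{-1}\big(|\Omega_2-A\Omega_1|+|F_s|\big),\qquad \zeta_{2s}=|(\Omega_2+E_s)^{-1}A|,\qquad s=1,2 .$$

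It appears in one form in the statement of their theorem and in another at the end of its proof. These are (a) and (b) below.

**Corollary 4.2** ([11, Theorem 4.1]). *Let $\|\cdot\|$ be any submultiplicative matrix norm. Theorem 4.1 remains true if $l<1$ is replaced by either of the following conditions, with a positive denominator:*

$$\text{(a)}\quad l\,\frac{2\|\zeta_2\zeta_3+\zeta_4\|+1}{1-\|\zeta_1\zeta_3\|}<1,\qquad\qquad \text{(b)}\quad l\,\|\Omega_1\|\,\frac{2\|\zeta_3\zeta_2+\zeta_4\|+1}{1-\|\zeta_3\zeta_1\|}<1 .$$

*Proof.* It suffices to show that the factor multiplying $l$ is at least $1$. In (a) this is immediate.

For (b), put $M_s=\Omega_2+E_s$, $Q_s=M_s^{-1}A$ and $P_s=I-2Q_s\Omega_1$. By part (ii) above, which does not use $l<1$, we have $\langle M_s\rangle=\Omega_2+\langle E_s\rangle$, and $M_sT$ is s.d.d. The Neumann series then shows that $\langle M_s\rangle^{-1}\ge0$. Since

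$$\langle M_s\rangle|P_s|\le|M_sP_s|=|F_s+\Omega_2-A\Omega_1|,$$

we get $|P_s|\le\zeta_{2s-1}$. Consequently,

$$I=P_2P_1+2(P_2Q_1+Q_2)\Omega_1\le\zeta_3\zeta_1+2(\zeta_3\zeta_2+\zeta_4)\Omega_1 .$$

The last matrix has trace at least $n$. Its spectral radius, and hence its norm, is therefore at least $1$. This gives

$$1-\|\zeta_3\zeta_1\|\le2\|\Omega_1\|\,\|\zeta_3\zeta_2+\zeta_4\|,\tag{8}$$

as required. □

The same argument applies to the GTMAOR method, whose splittings need not be $H$-compatible.

**Theorem 4.3.** *Let $A$ be an $H_+$-matrix, $\Omega_2\ge\hat D$ and $l<1$. If $0<\beta\le\alpha$ and $\max(1,\alpha)\,\rho(\hat D^{-1}|\hat B|)<1$, then the conclusions of Theorem 4.1 hold for the GTMAOR method.*

*Proof.* Put $\mu=\min(1,1/\alpha)$ and $t=(\mu I-\hat D^{-1}|\hat B|)^{-1}e$. The Neumann series gives $t>0$, and $(\mu\hat D-|\hat B|)t=\hat De>0$.

Scale as in (i) with $T=\operatorname{diag}(t)$. This preserves the form of the splittings, and afterwards $\Omega\ge D$ and $\mu De>|B|e$. In particular, $A$ is s.d.d. For $s=1,2$,

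$$\langle\Omega+E_s\rangle-R_s=\frac{1+\alpha-|1-\alpha|}{\alpha}D-2|B|=2(\mu D-|B|).$$

So (7) holds for some $\theta\in(0,1)$, and part (iii) applies unchanged. □

**Remark 4.4.** The corresponding result [11, Theorem 4.3] assumes

$$l\,\|\Omega_1\|(2\Psi_2\Psi_3+\Psi_4+1)<1-\Psi_1\Psi_3,\qquad \Psi_i=\|\zeta_i\| .$$

A factor $2$ is missing before $\Psi_4$, and the printed bound does not suffice (Example 5.4). With that factor restored, the bound implies $l<1$ by (8), whose derivation also holds in the setting of Theorem 4.3.

## 5. Examples

The first three examples justify the three provisos of Section 1, and the fourth concerns Remark 4.4. In all of them $m$ and $u\mapsto u-m(u)$ are invertible, as [11] requires. In the first two, the initial vector satisfies both inequalities in (1), as [11] also requires.

**Example 5.1** (The sign). Let $n=1$, $A=\Omega_1=\Omega_2=T=E_s=1$, $F_s=0$, $q=-1$ and $m(u)=u/4$. Then (6), (a) and (b) hold, and $u^*=1$. With $+Ac$ in (3), the iteration from $u^{(0)}=2$ is $u^{(k+1)}=1+u^{(k)}/2$ for any number of inner steps. It stays at $2$.

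**Example 5.2** (The inner steps). Fix any $J\ge1$, and let all $J_k=J$. Take $n=1$, $A=\Omega_1=T=E_s=1$, $F_s=0$, $q=-1$ and $\Omega_2=\omega\in(0,1)$. Then (6) holds, and $\zeta_1=\zeta_3=\zeta:=(1-\omega)/(1+\omega)$. Choose $\omega$ so small that

$$\zeta^{2J}\Big(\frac1{4\omega}-1\Big)>2J .$$

Let $m(u)=lu$, with $l\in(0,\frac14]$ so small that (a) and (b) hold. The solution is $u^*=1$.

Suppose that $u^{(k)}=2l^k$. Then $|u^{(k)}-1|\ge\frac12$ and $0\le u^{(k)}-c\le2$, so (2) gives $|x^{(k,0)}|\ge\frac1{4\omega}-1$. Each half-step satisfies

$$-x'=\zeta|x|-\frac{1-c}{1+\omega}\ge\zeta|x|-1 .$$

Hence $-x^{(k,J)}\ge\zeta^{2J}|x^{(k,0)}|-2J>0$, and (4) gives $u^{(k+1)}=c=2l^{k+1}$. The iterates from $u^{(0)}=2$ therefore tend to $0\ne u^*$. So no number of inner steps fixed independently of the data is sufficient.

**Example 5.3** (The denominator). Let

$$A=\begin{pmatrix}1&-4\\0&1\end{pmatrix},\qquad \Omega_1=E_s=I,\qquad F_s=I-A,\qquad \Omega_2=2I,\qquad T=\operatorname{diag}(8,1).$$

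The assumptions of Theorem 4.1 on these matrices hold, but $\|\zeta_1\zeta_3\|_\infty=\|\zeta_3\zeta_1\|_\infty=17/9$. If a negative denominator were allowed, (a) and (b) would hold for every $l$. Yet for $m(u)=2u$ and $q=e$, both $0$ and $-(5,1)^T$ solve (1).

**Example 5.4** (The bound in Remark 4.4). Let $n=2$, $A=I$, $\Omega_1=\Omega_2=\frac1{10}I$ and $\alpha=\beta=1$. In $\|\cdot\|_\infty$ we have $\Psi_1=\Psi_3=0$ and $\Psi_4=5$, so the printed bound is $l<5/3$. For $m(u)=\frac32u$ and $q=-e$, problem (1) requires both $u\le0$ and $u\ge e$, and so has no solution.
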